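# Relating Reinforcement Learning Performance to the Number of Training Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Langford and Zadrozny reduce $T$-step reinforcement learning to $T$ prediction problems that must be solved one after another. We ask how much of this waiting is necessary. If the learner promises only reward-sensitive classification regret $\epsilon$, every reduction needs on the order of $T/\log(T/\epsilon)$ rounds of training. If it promises squared error $\epsilon$ on the same labels, one round gives policy regret $O(T\epsilon^{1/3})$, and $R\gtrsim\log\log(T/\epsilon)$ rounds give regret $\tilde O(\sqrt{T^3\epsilon/R})$. Both rates are optimal up to logarithmic factors, and both carry over to binary classification. No assumption is made about states, mixing, or gaps between action values.

## 1. Introduction

**Motivation.** The reduction of Langford and Zadrozny (2005a) creates one prediction problem per time step. The label of an action is the reward obtained by taking it and then following an optimal policy $\pi^*$. The examples for step $t$ are generated by the classifiers already learned for steps $1,\dots,t-1$. This first-to-last order gives an exact regret identity. It also means that problem $t$ does not exist until problem $t-1$ has been solved, so a task with a thousand steps needs a thousand consecutive training runs.

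**A Simple Obstacle.** One might train all the classifiers at once on histories generated by $\pi^*$. But if two actions tie at the first step, a classifier with zero regret may choose the one that $\pi^*$ avoids. Every later classifier is then used where it was never trained.

This example rules out one training distribution and leaves three questions.

1. Does some other distribution, fixed in advance, work?
2. Langford and Zadrozny note that their problems can be viewed either as choosing an action or as regressing the action values. Does the difference matter?
3. What does each additional round buy?

**Results.** The table gives the best worst-case policy regret for two actions and total reward in $[0,1]$. Entries are capped at 1, and $\tilde\Theta$ hides powers of $\lambda=\ln(2T/\epsilon)$. The regression lower bounds assume $T\ge C\lambda^2$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

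| Learner's guarantee | Rounds | Optimal policy regret |
|---|---|---|
| classification regret $\epsilon$ | $R\le cT/\lambda$ | at least $1/4$ |
| squared error $\epsilon$ | $R=1$ | $\tilde\Theta(T\epsilon^{1/3})$ |
| squared error $\epsilon$ | $\log_2\lambda\le R\le T$ | $\tilde\Theta(\sqrt{T^3\epsilon/R})$ |

For $2\le R<\log_2\lambda$ our upper and lower exponents differ. They still show that two rounds beat one, and that no constant number of rounds attains the square root. Section 2 proves the upper bounds and section 3 the lower bounds.

### 1.1. Past Work

PSDP (Bagnell et al., 2004) and forward training (Ross & Bagnell, 2010) use one round per time step. SEARN (Daumé et al., 2009) and AggreVaTe (Ross & Bagnell, 2014) repeatedly retrain on the current policy's histories. Chang et al. (2015) show that rolling in with the reference policy can fail, as in the example above. Our lower bounds cover every choice of training distributions.

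The closest recent work is that of Viano et al. (2026). When only the expert's value function is realizable, they give an interactive algorithm that learns one time step after another, and they prove that offline expert demonstrations are insufficient. Their learner observes expert actions. Ours observes returns on distributions of our choosing, and we quantify the value of each round. We know of no earlier tight tradeoff between rounds and regret for these prediction problems.

Behavior cloning needs only one round (Ross & Bagnell, 2010; Foster et al., 2024). It requires predicting the expert's choice even among actions of equal value, which a guarantee about values does not provide.

Our one-round upper bound combines two known ideas: the stability of softmax policies under $L^2$ value errors (Uehara et al., 2023) and a Hellinger change of measure on trajectories (Foster et al., 2024). Randomizing the demonstrator also appears in Laskey et al. (2017). Our temperature schedule follows the grid used for batched bandits (Perchet et al., 2016).

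Our model of rounds resembles that of parallel boosting (Karbasi & Larsen, 2024). The correlation test in section 3.4 comes from fingerprinting codes (Tardos, 2003; Bun et al., 2014).

## 2. A Reduction with Few Rounds

### 2.1. Definitions

A decision process $D$ has a finite observation set $O$, $k\ge2$ actions, and horizon $T$. Observations and rewards may depend arbitrarily on the past. Rewards are nonnegative and sum to at most 1. A history $h_t$ contains everything seen before the $t$-th action.

Let $Q(h,a)$ be the expected remaining reward when $a$ is taken at $h$ and $\pi^*$ is followed afterwards. The *gap* is $\Delta(h,a)=\max_bQ(h,b)-Q(h,a)$, and we write $\Delta_t=\Delta(h_t,a_t)$. The regret $\rho(\pi)$ is the expected reward of $\pi^*$ minus that of $\pi$. Lemma 2.3 of Langford and Zadrozny (2005a) states that $\rho(\pi)=\mathbb E_\pi\sum_t\Delta_t$. It implies

$$\rho(\pi)\le2\,\mathbb E_\pi\min\Big(1,\sum_t\Delta_t\Big).\tag{1}$$

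To see this, let $\sigma$ be the first step, if any, at which the partial sum reaches 1. The gaps before $\sigma$ total at most $\min(1,\sum_t\Delta_t)$. Given $(h_\sigma,a_\sigma)$, the expected sum of the remaining gaps is a difference of two expected returns, so it is at most 1. Finally, $\sigma$ exists with probability at most $\mathbb E\min(1,\sum_t\Delta_t)$.

**Definition 2.1** *(Learners) Given any distribution $\mu$ over histories, an $\epsilon$-classification learner returns a classifier $\hat a$ with*
$$\mathbb E_{h\sim\mu}\Delta(h,\hat a(h))\le\epsilon,$$
*and an $\epsilon$-regression learner returns a $[0,1]$-valued function $f$ with*
$$\mathbb E_{h\sim\mu}\sum_a(f(h,a)-Q(h,a))^2\le\epsilon.$$
*Learners are otherwise arbitrary and may remember earlier requests.*

**Definition 2.2** *($R$-Round Reduction) A reduction consists of a trainer and an actor, both possibly randomized, and a finite budget $B$ that does not depend on $D$.*

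*The trainer knows $D$. In each of $R$ rounds it submits a batch of at most $B$ distributions and receives a complete predictor for each. It then sends the actor at most $B\log_2|O|$ bits.*

*The actor chooses actions using this message, its own history, and at most $B$ evaluations of the predictors per episode, at any histories it likes.*

The budget may depend on $T,k,\epsilon,R$ in any way. It lets the actor store a very large training sample, but not a table of $\pi^*$ on an arbitrarily large observation set. Our upper bounds use one distribution per round and no message.

Let $\rho_{\rm cls}(R)$ and $\rho_{\rm reg}(R)$ be the infimum over $R$-round reductions of the worst expected regret over processes and learners of the given type. We assume $0<\epsilon\le1/2$ and $1\le R\le T$, and put

$$\lambda=\ln(kT/\epsilon),\qquad u=\min(1,T^3\epsilon/R).$$

The first-to-last reduction gives $\rho_{\rm cls}(T)\le T\epsilon$. Acting greedily on regressors gives $\rho_{\rm reg}(T)\le T\sqrt{2\epsilon}$.

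### 2.2. The Reduction

**Preparation.** For a vector $q$ of action values, a proposed action $b$, a temperature $\tau$, and a bonus $\beta\ge0$, define the distribution

$$S_\tau(q,b)(a)\propto\exp\big(q(a)/\tau+\beta\,\mathbf 1[a=b]\big).$$

We cut the horizon into blocks of at most $L$ steps and train them in order. Each block is entered using the policy already built for the earlier ones.

**Algorithm.** A block is trained in $m$ rounds, with temperatures $\tau_1,\dots,\tau_m$. Let $\pi_0$ always take the first action. For $i=1,\dots,m$:

1. Define the *guide* $\pi_i'$, which at $h$ draws $b\sim\pi_{i-1}(h)$ and plays $a\sim S_{\tau_i}(Q(h,\cdot),b)$.
2. Learn $f_i$ on the guide's history at a uniformly random step of the block.
3. Define $\pi_i$ exactly as $\pi_i'$, with $f_i$ in place of $Q$.

The policy for the block is $\pi_m$.

**Discussion.** The temperatures will increase with $i$. The first predictor makes the fine distinctions, and each later one intervenes only when it sees a larger mistake. A higher temperature makes that intervention less sensitive to the predictor's own errors.

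The guide can be sampled from rollouts of $\pi^*$. Given samples from $k$ distributions on $[0,1]$ with means $v_a$, the exponential Bernoulli race (Dughmi et al., 2017) outputs $a$ with probability exactly proportional to $e^{Kv_a}$. Its expected number of samples is polynomial in $k$ and $K$. Apply it with $K=1/\tau+\beta$ to the variables $(Z_a/\tau+\beta\mathbf 1[a=b])/K$, where $Z_a$ is the return of a rollout after action $a$.

### 2.3. Analysis

**Definitions.** Fix a block and the distribution of the history at its start. Let $P_i$ and $P_i'$ be the laws of the trajectory through the block under $\pi_i$ and $\pi_i'$. Put

$$\gamma_m=\frac12\Big(1-\frac1{2^{m+1}-1}\Big).$$

**Lemma 2.3** *(Transfer) For every function $Y$ of the trajectory with values in $[0,1]$,*
$$\sqrt{\mathbb E_{P_i}Y}\le\sqrt{\mathbb E_{P_i'}Y}+\frac{\sqrt{L\epsilon}}{2\tau_i}.$$

**Proof.** Fix $h$ and $b$, and let $d=(f_i(h,\cdot)-Q(h,\cdot))/\tau_i$. The KL divergence of the guide's action distribution from the learned one is $\ln\mathbb Ee^{d(a)}-\mathbb Ed(a)$, with $a$ drawn by the guide. By Hoeffding's lemma this is at most
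$$(\max d-\min d)^2/8\le\|d\|_2^2/4.$$
Both policies draw $b$ from the same distribution, so by convexity the bound survives averaging over $b$.

The chain rule sums these divergences over the guide's histories, which are the histories on which $f_i$ was trained. Hence $\mathrm{KL}(P_i'\|P_i)\le L\epsilon/(4\tau_i^2)$. By the triangle inequality in $L^2$, the two square roots in the statement differ by at most $\|\sqrt{dP_i}-\sqrt{dP_i'}\|_2$. The square of this norm is at most the KL divergence. ∎

**Lemma 2.4** *(Block Regret) Let $\zeta=11\lambda^2L^3\epsilon$, where $L\le T$. With $\beta=2\lambda$ and suitable temperatures,*
$$\mathbb E_{P_m}\min\Big(1,\sum_{t\in\rm block}\Delta_t\Big)\le2(m+1)\zeta^{\gamma_m}+2m^3\epsilon.$$

**Proof.** We may assume $\zeta\le1$. Set
$$p=\min\big(1/3,\ \zeta^{1/(2^{m+1}-1)}\big),\qquad s_j=\sqrt{\zeta/p}\;p^{\,1-2^{j-1}},\qquad\tau_j=\frac{s_j}{3\lambda L}.$$
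Substitution gives
$$s_{j+1}\ge3s_j,\qquad s_{m+1}\ge1,\qquad\zeta s_{j+1}/s_j^2=s_1\le2\zeta^{\gamma_m}.$$

At each step, the guide $\pi_i'$ has two properties.

1. It plays an action with gap above $3\lambda\tau_i$ with probability at most $ke^{-\lambda}$. Even with the bonus, such an action has at most $e^{-\lambda}$ times the weight of an optimal one.
2. If the proposal has gap at most $\lambda\tau_i$, the guide plays a different action with probability at most $ke^{-\lambda}$. Every other action has at most $e^{-\lambda}$ times the proposal's weight.

Let $E_j$ be the event that some gap in the block exceeds $3\lambda\tau_j=s_j/L$. Since $Lke^{-\lambda}\le\epsilon$, property 1 gives $P_j'(E_j)\le\epsilon$.

For $i>j$, couple $\pi_i'$ with $\pi_{i-1}$ by using the actions of the latter as proposals until the two disagree. Until $E_j$ occurs for $\pi_{i-1}$, every proposal has gap at most $3\lambda\tau_j\le\lambda\tau_i$. Property 2 therefore gives $P_i'(E_j)\le P_{i-1}(E_j)+\epsilon$.

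Applying lemma 2.3 for $i=j,\dots,m$ yields
$$\sqrt{P_m(E_j)}\le m\sqrt\epsilon+\sum_{i=j}^m\frac{\sqrt{L\epsilon}}{2\tau_i}\le m\sqrt\epsilon+\frac{3\sqrt{L\epsilon}}{4\tau_j}.$$
Thus $P_m(E_j)\le2m^2\epsilon+\zeta/s_j^2$. Considering the largest $j\le m$ for which $E_j$ holds shows that
$$\min\Big(1,\sum_{t\in\rm block}\Delta_t\Big)\le s_1+\sum_{j=1}^m\mathbf 1[E_j]\min(1,s_{j+1}).$$
The right side has expectation at most $(m+1)s_1+2m^3\epsilon$. ∎

**Theorem 2.5** *(Regret in $R$ Rounds)*
$$\rho_{\rm reg}(1)\le\tfrac92\,T(\epsilon\ln^2k)^{1/3},\qquad\rho_{\rm reg}(R)\le C\lambda^2u^{\gamma_R},\qquad\rho_{\rm cls}(R)\le T\epsilon\,k^{\lceil T/R\rceil-1}.$$

**Proof.** For the first bound, use one block with $m=1$ and $\beta=0$. A softmax distribution maximizes expected value plus $\tau$ times entropy, so its expected gap is at most $\tau\ln k$. Inequality (1) and lemma 2.3 give
$$\rho\le2\Big(\sqrt{T\tau\ln k}+\frac{\sqrt{T\epsilon}}{2\tau}\Big)^2.$$
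Take $\tau=(\epsilon/\ln k)^{1/3}$.

For the second bound, we may assume $u<1$. Use $m=\min(R,\lceil\log_2\lambda\rceil)$ rounds on each of $n=\lfloor R/m\rfloor$ blocks, with $L=\lceil T/n\rceil$. Inequality (1) and lemma 2.4 give
$$\rho\le4n(m+1)\zeta^{\gamma_m}+4nm^3\epsilon.$$
Here $n\epsilon\le\sqrt u\le u^{\gamma_R}$. If $m=R$, then $n=1$ and $\zeta=11\lambda^2mu$, so $\zeta^{\gamma_m}\le C\lambda\sqrt m\,u^{\gamma_R}$. Otherwise $2^{m+1}-1\ge\lambda$. Since $\zeta\ge e^{-\lambda}$, we then have
$$n\zeta^{\gamma_m}\le n\sqrt{e\zeta}\le C\lambda\sqrt{mu}.$$
In both cases the bound follows because $m^{3/2}\lambda$ and $m^3$ are $O(\lambda^2)$.

For the third bound, use $R$ blocks of at most $L=\lceil T/R\rceil$ steps. Train each classifier at a uniformly random step of its block, reached by uniformly random actions within the block. At each step, the learned policy's history has density at most $k^{L-1}$ with respect to the random one. Sum the expected gaps. ∎

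The exponents $\gamma_R$ are $1/3,\ 3/7,\ 7/15,\dots$. Since $u\ge e^{-\lambda}$, we have $u^{\gamma_R}\le\sqrt{eu}$ once $R\ge\log_2\lambda$.

**To Binary Classification.** We use a form of the Probing reduction (Langford & Zadrozny, 2005b). Draw $h\sim\mu$, a uniform action $a$, a rollout return $Z_a$, and a uniform $\theta\in[0,1]$. Give $(h,a,\theta)$ the label 1 with probability $(1+Z_a-\theta)/2$.

For a binary classifier $\hat y$, let $f(h,a)=\int_0^1\hat y(h,a,\theta)\,d\theta$. We count access to the function $\hat y(h,a,\cdot)$ as one evaluation. The binary regret at $(h,a)$ is
$$\int_0^1(\theta-Q)\big(\hat y-\mathbf 1[\theta<Q]\big)\,d\theta\ \ge\ \tfrac12(f-Q)^2,$$
because $\int\theta\hat y\,d\theta\ge f^2/2$. Equality holds for $\hat y=\mathbf 1[\theta<f]$.

So binary learners with regret $\delta$ on these problems and $2k\delta$-regression learners simulate each other, and all our regression bounds hold with $\epsilon=2k\delta$. In particular, one binary classifier with regret $\delta$, on one distribution fixed before any learning, yields a policy with regret at most $6T(k\delta\ln^2k)^{1/3}$.

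## 3. Limits on Every Reduction

In this section $k=2$, the actions are $\pm1$, and $\Lambda=\lceil32\ln(4T/\epsilon)\rceil=O(\lambda)$. The plan is to let each predictor steer the policy into a region that its training distribution could not have anticipated, and to make the predictor useless there.

### 3.1. Tree games

A *node* is an action sequence of length less than $T$. A *tree game* is a random collection of functions $g,F_1,\dots,F_R$ from nodes to $[-1,1]$. Action $a$ at node $v$ kills the agent with probability
$$\ell(v,a)=\tfrac12\big(|g(v)|-a\,g(v)\big),$$
which we call its *cost*. An agent that survives all $T$ steps receives reward 1. Some action always has cost zero, so $Q=1-\ell$ and $\Delta=\ell$ for a living agent.

The *report* $F_i$ represents what is learned in round $i$.

- For classification it represents the classifier $\operatorname{sign}F_i$, with $\operatorname{sign}0=1$. We put $\mathrm{err}_i(v)=\ell(v,\operatorname{sign}F_i(v))$.
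- For regression it represents the function $1-(|F_i|-aF_i)/2$. Its squared error, summed over both actions, is at most $\mathrm{err}_i(v)=(F_i(v)-g(v))^2$.

The game is *accurate* if, for every $i$ and $v$, almost surely
$$\mathbb E[\mathrm{err}_i(v)\mid g,F_1,\dots,F_{i-1}]\le\epsilon/2.$$

A *walker* chooses a path from the root, seeing only the reports at nodes it has reached. Its *risk* is $\mathbb E[1-\prod_t(1-\ell(v_t,a_t))]$.

**Lemma 3.1** *(Games to Reductions) If every walker has risk at least $\rho_0$ in some accurate game, then every $R$-round reduction for that type of learner has worst-case regret at least $\rho_0$.*

The proof is in the appendix.

### 3.2. Traps

Cut the first $nL<T$ steps into $n$ *stages* of length $L$. Each node $w$ at which stage $j$ begins receives an independent *seed*, whose law depends only on $j$. The seed consists of:

- a pair of vectors $g^w,x^w\in[-1,1]^L$, the true and the perturbed values;
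- coins $z_1^w,\dots,z_R^w$, which are Bernoulli($q_j$) and independent of each other and of the pair.

Every node $v$ lying $t-1$ steps below $w$, for $1\le t\le L$, has $g(v)=g_t^w$. At nodes of depth $T-1$, the values $g(v)$ are independent uniform signs. Elsewhere $g(v)=0$.

The pair $(g^w,x^w)$ determines a *trap*, which is a set of action sequences for the stage. We will arrange that every fixed $a\in\{\pm1\}^L$ satisfies
$$\Pr(a\in\text{trap}\mid g^w)\le\epsilon/(4T).\tag{2}$$

Let $\chi(v)$ count the completed stages in which the path to $v$ was trapped. Round $i$ is *lost* at $v$ if $\chi(v)\ge i$. The reports are
$$F_i(v)=\begin{cases}0&\text{if round $i$ is lost at }v,\\ x_t^w&\text{otherwise, if $v$ is at step $t$ of the stage from $w$ and }z_i^w=1,\\ g(v)&\text{in all other cases.}\end{cases}$$

**Lemma 3.2** *(Hidden Traps) Assume (2). Given $g,F_1,\dots,F_{i-1}$, round $i$ is lost at any fixed node with probability at most $\epsilon/4$, and the coins $z_i^w$ have their original distribution.*

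**Proof.** The coins of round $i$ enter neither $g$ nor the earlier reports, which proves the second claim.

If round $i$ is lost at $v$, then the path to $v$ is trapped in a stage whose first node $w$ has $\chi(w)=i-1$. Fix one of the at most $T$ candidates $w$, and condition on all seeds and final signs except for the vector $x^w$. This determines $g$ and $\chi(w)$.

When $\chi(w)=i-1$, it also determines $F_1,\dots,F_{i-1}$, because these vanish on the subtree at $w$ and do not depend on $x^w$ outside it. By (2), the probability that $\chi(w)=i-1$ and this stage is trapped, given $g,F_1,\dots,F_{i-1}$, is therefore at most $\epsilon/(4T)$. Sum over $w$. ∎

### 3.3. Classification learners

**Theorem 3.3** *(Classification Is Sequential) If $R\Lambda<T$, then $\rho_{\rm cls}(R)\ge1/4$.*

**Proof.** Take $n=R$, $L=\Lambda$, and all $q_j=1$. In each seed, $x$ is uniform in $\{\pm1\}^L$. The vector $g$ equals $x$ on one uniformly chosen *marked* coordinate and is zero elsewhere. The trap is $\{a:\langle a,x\rangle\ge L/2\}$.

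Given $g$, a fixed $a$ is trapped only if a sum of $L-1$ independent signs reaches $L/2-1\ge L/4$. This has probability at most $e^{-L/32}$, so (2) holds. A report that is not lost recommends an action of zero cost, so lemma 3.2 shows that the game is accurate.

The marked coordinates are independent of the vectors $x$ and the reports, and hence of the walker's path. If the walker avoids the trap in some stage, it disagrees with $x$ on more than a quarter of that stage's coordinates. It is then killed with probability at least $1/4$. If it is trapped in all $R$ stages, every round is lost, and the last step kills it with probability $1/2$. Apply lemma 3.1. ∎

Together with theorem 2.5, this shows that for $\epsilon\le T^{-2}$ and large $T$, the number of rounds needed for regret below $1/4$ is $\Theta(1+T/\log(1/\epsilon))$.

### 3.4. Regression learners

Suppose $L\ge\Lambda$, and choose $\alpha\in(0,\pi/2]$ with $\sin^2\alpha=\Lambda/L$. A stage of *scale* $s\le1$ has the seed
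$$g_t=\frac sL\sin\phi_t,\qquad x_t=\frac sL\sin\psi_t,\qquad\psi_t=\phi_t+\alpha\xi_t,$$
where the $\phi_t$ are uniform angles and the $\xi_t$ are uniform signs, all independent. The angles $\psi_t$ are also independent and uniform, and they are independent of $\xi$. In particular, $g$ and $x$ have the same law. The addition formula gives
$$x_t-g_t\cos\alpha=\frac sL\xi_t\sin\alpha\cos\phi_t,\qquad g_t-x_t\cos\alpha=-\frac sL\xi_t\sin\alpha\cos\psi_t.\tag{3}$$

The trap consists of the sequences that correlate with the perturbation:
$$\langle a,\ x-g\cos\alpha\rangle\ge\tfrac s4\sin^2\alpha.$$
Given $\phi$, the first identity in (3) and Hoeffding's inequality bound the probability that a fixed $a$ is trapped by $e^{-L\sin^2\alpha/32}=e^{-\Lambda/32}$. So (2) holds.

Moreover, $(x_t-g_t)^2\le s^2\alpha^2/L^2\le3s^2\Lambda/L^3$, and a lost report has error at most 1. By lemma 3.2, the game is accurate whenever the scales $s_j$ satisfy
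$$q_js_j^2\le\nu:=\frac{\epsilon L^3}{12\Lambda}.\tag{4}$$

**Lemma 3.4** *(Pay or Be Trapped) Fix the walker's randomness and the seeds of all earlier stages. If every round is lost at the start of a stage of scale $s$, the expected cost of the stage is $s/\pi$. Otherwise, consider the coins of the rounds that are not lost. At least one of the following holds.*

*(a) The expected cost of the stage is at least $s/11$, both given that these coins are all 0 and given that they are all 1.*

*(b) Given that they are all 1, the walker is trapped with probability at least $1/8$.*

**Proof.** The cost of a sequence $a$ is $(\|g\|_1-\langle a,g\rangle)/2$, and $\mathbb E\|g\|_1=2s/\pi$. If every round is lost, then $a$ is independent of $g$, which gives the first claim.

Otherwise, let $a(y)$ be the sequence played when all remaining rounds report the vector $y$. Put
$$\omega=\Pr(\langle a(g),g\rangle\ge s/4)=\Pr(\langle a(x),x\rangle\ge s/4).$$

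Suppose $\omega\le1/4$. Since $\langle a,g\rangle\le s$ always, $\mathbb E\langle a(g),g\rangle\le7s/16$. The second identity in (3) gives
$$\mathbb E\langle a(x),g\rangle=\cos\alpha\;\mathbb E\langle a(x),x\rangle\le7s/16.$$
Since $(2/\pi-7/16)/2>1/11$, statement (a) holds.

Suppose $\omega>1/4$. Write
$$x-g\cos\alpha=x\sin^2\alpha-(g-x\cos\alpha)\cos\alpha.$$
Given $\psi$, the last term is symmetric about zero by (3). So whenever $\langle a(x),x\rangle\ge s/4$, the sequence $a(x)$ is trapped with conditional probability at least $1/2$. Statement (b) holds. ∎

**Theorem 3.5** *(The Price of Fewer Rounds) Let $N=3\cdot5\cdots(2R+1)$ and $\gamma_R'=\frac12(1-1/N)$. If $T\ge C\lambda^2$, then*
$$\rho_{\rm reg}(R)\ge c\,\lambda^{-4}u^{\gamma_R'}.$$

**Proof.** In each game below, every path has total cost at most 2. Since $1-e^{-y}\ge2y/5$ on $[0,2]$, the risk is at least $2/5$ of the expected total cost. By lemma 3.1 it suffices to bound that expectation. Let $L=\lfloor(T-1)/(16R)\rfloor$.

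*Case 1: $L<\Lambda$.* Let the $g(v)$ be independent uniform signs times $\min(\sqrt{\epsilon/2},1/T)$, and let every report be zero. This game is accurate. Since $T\le16R\Lambda$, its expected cost is
$$\tfrac12\min(T\sqrt{\epsilon/2},1)\ge c\sqrt{u/\lambda}.$$
The assumption on $T$ gives $N\ge R\ge\lambda$. Since $u\ge e^{-\lambda}$, it follows that $u^{\gamma_R'}\le\sqrt{eu}$, which completes this case.

In the remaining cases $L\ge\Lambda$. Then $\nu\ge\epsilon$ and $\nu\ge cT^3\epsilon/(R^3\lambda)$.

*Case 2: $L\ge\Lambda$ and $\nu>2^{-N}$.* Use $n=16R$ stages, each with $q_j=1$ and scale $s=\min(\sqrt\nu,1/n)$. Then (4) holds. By lemma 3.4, each stage satisfies
$$\frac{11}s\,\mathbb E[\text{cost of the stage}]+8\Pr(\text{it begins with $\chi<R$ and is trapped})\ge1.$$
At most $R$ stages of any path begin with $\chi<R$ and are trapped. Summing over the stages shows that the expected total cost is at least
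$$\frac{(n-8R)s}{11}=\frac{\min(n\sqrt\nu,1)}{22}\ge c\sqrt{u/\lambda}.$$
Since $u\ge\min(1,\nu)\ge2^{-N}$, we have $u^{\gamma_R'}\le\sqrt{2u}$, which completes this case.

*Case 3: $L\ge\Lambda$ and $\nu\le2^{-N}$.* Use $n=R$ stages. Put $m_j=R-j+1$, $N_0=1$, and $N_j=(2m_j+1)N_{j-1}$, so that $N_R=N$. With $p=\nu^{1/N}\le1/2$, set
$$q_j=p^{N_{j-1}},\qquad s_j=p^{(N-N_{j-1})/2}.$$
Then
$$q_js_j^2=\nu,\qquad q_j^{m_j}s_{j+1}=s_j,\qquad s_{R+1}=1,\qquad s_1=\nu^{\gamma_R'}.$$
In particular, (4) holds and $\sum_{j\le R}s_j\le1$.

Let $W_j$ be the infimum of the expected cost from stage $j$ onward, over all walkers and all pasts in which the first $j-1$ stages were trapped. The last step gives $W_{R+1}=1/2$. At stage $j$ exactly $m_j$ rounds are not lost, so lemma 3.4 gives
$$W_j\ge\min\Big(\frac{(1-q_j)^{m_j}s_j}{11},\ \frac{q_j^{m_j}W_{j+1}}8\Big).$$
Since $q_j\le1/2$, backward induction yields $W_j\ge8^{-m_j}s_j/11$.

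Finally, $N\le\log_2(1/\nu)\le2\lambda$. Hence $R\le2\lambda$ and $8^R\le N^2\le4\lambda^2$, and
$$W_1\ge\frac{\nu^{\gamma_R'}}{44\lambda^2}\ge\frac{c\,u^{\gamma_R'}}{\lambda^2R\sqrt\lambda}\ge c\lambda^{-4}u^{\gamma_R'}.\qquad∎$$

This theorem matches theorem 2.5, up to powers of $\lambda$, in both regression rows of the table. For $R=1$ the two exponents equal $1/3$. For $R\ge\log_2\lambda$, both $u^{\gamma_R}$ and $u^{\gamma_R'}$ lie between $\sqrt u$ and $\sqrt{eu}$.

## 4. Discussion

In the first-to-last order, it is harmless to reduce a regressor to its best action. With fewer rounds, the discarded values become essential. To reach small constant regret, a regression learner needs error about $R/T^3$, while a classification learner needs error exponentially small in $T/R$. The values tell the policy which actions are nearly tied, so it can randomize among them in a way the trainer can foresee.

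For regression, rounds and accuracy trade evenly: halving the number of rounds requires halving the squared error. Suppose a learner attains error $d/n$ from $n$ examples on every problem. Then regret $\rho$ costs $\tilde O(T^3d/\rho^2)$ training examples for every $R$ between $\log_2\lambda$ and $T$. A doubly logarithmic number of rounds thus matches the first-to-last reduction in this count, up to logarithmic factors, although the guide needs additional rollouts.

Two questions remain open. The first is the exact exponent for small $R\ge2$; for two rounds it lies between $3/7$ and $7/15$. The second is whether a simulator at test time can replace rounds of training, since our hard processes prevent the actor from looking ahead. The lower bounds also concern only black-box learners whose labels are the returns of $\pi^*$. They do not apply to reductions that assume the ability to predict other labels.

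## Appendix

### A. Proof of Lemma 3.1

We use many independent copies of the game, so that the trainer's message says little about the copy on which the actor is tested. This treatment of advice is in the spirit of Yao (1990). Fix a reduction with budget $B$. All asymptotics are as the number of copies $M$ tends to infinity.

**The process.** Let $X_1,\dots,X_M$ be independent copies of the game, each supplemented with an independent uniform *key* in $\{1,\dots,M\}$ at every node. An episode takes place in a uniformly random copy $J$. A living agent observes $J$ and the key of its current node. A dead agent observes a special symbol. Thus $|O|=M^2+1$.

A history is *live* if it names a single copy, shows that copy's correct keys along its action sequence, and has zero rewards so far. The process treats every other history as dead, so $Q=0$ there.

**The learner.** For a distribution $\mu$ submitted in round $i$, let $\mu_j$ be the mass of the live histories of copy $j$. Call copy $j$ *heavy* if $\mu_j>M^{-1/2}$. The learner reports $g$ on heavy copies and $F_i$ on the others. On dead histories it gives a fixed default answer, either value 0 or action $+1$, which is exact.

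Condition on the trainer's randomness, all keys, and the functions $g,F_1,\dots,F_{i-1}$ of all copies. This fixes $\mu$ and leaves the copies independent. The learner's error is at most a sum of independent terms, one in $[0,4\mu_j]$ for each copy that is not heavy. Because the game is accurate, this sum has mean at most $\epsilon/2$. Its variance is at most $16M^{-1/2}$.

By Chebyshev's inequality, all of the at most $RB$ answers have error at most $\epsilon$ with probability $1-o(1)$. Replacing any invalid answer by an exact one gives a legitimate $\epsilon$-learner and changes the expected regret by $o(1)$. We may therefore analyze the learner without these replacements.

**The message.** Let $U$ consist of the message and the lists of heavy copies. Each list has at most $\sqrt M$ entries, so the entropy of $U$ is $H(U)=O(\sqrt M\log M)$.

Let $I$ be a uniformly random set of $\lceil M^{3/4}\rceil$ copies containing $J$. Then $(I,J)$ is independent of training, and $J$ is uniform in $I$. Put
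$$V=(I,J,U,(X_j)_{j\notin I}).$$
Given $I$ and the copies outside it, the copies inside it are independent. Their conditional mutual informations with $U$ therefore sum to at most $H(U)$. Averaging over $J$ shows that the mutual information between $X_J$ and $V$ is at most $H(U)/|I|=o(1)$. By Pinsker's inequality, $(X_J,V)$ is within $o(1)$ in total variation of an independent pair.

**The actor.** Run the actor as though it is never killed. Its regret is the expectation of $1-\prod_t(1-\ell(v_t,a_t))$ along this run. We simulate the run by answering its evaluations as follows.

1. At a prefix of the current history, including that history itself, use the reports of copy $J$.
2. At a history whose first observation names a copy outside $I$, compute the true answer from $V$.
3. At any other history, give the default answer.

The real and simulated runs agree until one of three events occurs.

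- Copy $J$ is heavy for some request. This has probability at most $RB/\sqrt M$.
- The actor evaluates a history naming a copy in $I\setminus\{J\}$. The real run is independent of $I$ given $J$, so this has probability at most $B|I|/(M-1)$ in that run.
- The actor evaluates a live history of copy $J$ that is not a prefix of its current history. This requires guessing the key of an unvisited node. If $X_J$ were independent of $V$, it would have probability at most $B/M$ in the simulated run. Its actual probability in that run is therefore $o(1)$.

So the two runs agree with probability $1-o(1)$. When $X_J$ is independent of $V$, the simulated actor is a walker that uses $V$ and the keys as private randomness, and its risk is at least $\rho_0$.

The reduction's regret, averaged over the random process and learner, is thus at least $\rho_0-o(1)$. Some fixed process and learner attain this average. Letting $M\to\infty$ completes the proof. ∎
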